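# The Price of Normalization in Single-Loop Bilevel Optimization with a Nonconvex Lower Level

Claude

*Autonomous unpublished manuscript*

## Abstract

The methods PNGBiO and S-PNGBiO of Zhang, Huang and Huang (2025) take normalized steps on a Moreau envelope penalty, and track the proximal point with one gradient step per iteration. We determine their dimension-free worst-case complexity under Gaussian gradient noise whose covariance may depend on the query point. With penalty $c$, batch size $B$, noise level $\sigma$ and initial potential $D\le1$, reaching a small residual $\epsilon$ takes

$$\Theta\Big(\frac{c^2D}{\epsilon^2}\Big(1+\frac{c\sigma}{\epsilon\sqrt B}\Big)^{6}\Big)$$

iterations. The lower bound concerns step sizes fixed in advance, with inner step at most the proximal parameter. It covers all such constant step sizes, and all such schedules whose upper-level step is at most a fixed multiple of the lower-level step. Constant step sizes attain the bound under generalized smoothness, provided that $\nabla_x g$ is bounded and each update draws its own minibatch. On standard smooth problems, the exponent 6 drops to at most 2 if either normalization is removed or the proximal point is computed exactly. For $c=T^{1/4}$, $B\asymp T^{1/2}$ and $D=1/c$, the best residual that these step sizes guarantee in $T$ iterations has order $T^{-3/32}$, rather than $T^{-1/6}$.

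## 1. Introduction

This paper concerns the stochastic bilevel problem

$$\min_{x,y}\ f(x,y)=\mathbb E\,F(x,y;\xi)\quad\text{s.t.}\quad y\in\arg\min_{y'}\ g(x,y'),\qquad g=\mathbb E\,G(\cdot\,;\zeta),\tag{1}$$

in which both objectives are generalized smooth and $g$ is weakly convex. Gao et al. (2023) and Liu et al. (2024) replace the constraint by the gap between $g$ and its Moreau envelope. Zhang et al. (2025) penalize this gap and normalize the $x$-step and the $y$-step separately. With a penalty of order $t^{1/4}$, they state a residual of $O(T^{-1/4})$ for their deterministic method PNGBiO. For the stochastic method S-PNGBiO, with batches of order $T^{1/2}$, they state $O(T^{-1/6})$.

We ask how far tuning the step sizes and the batch size can improve these rates. One obstacle is well known: normalization turns skewed noise into bias (Hazan et al., 2015; Cutkosky & Mehta, 2020). We remove that obstacle by assuming Gaussian noise. Normalization alone is then harmless, and so is the single-loop design alone. Their combination, however, raises the dependence on the accuracy from $\epsilon^{-4}$ to $\epsilon^{-8}$ at a fixed penalty and batch size.

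*Table 1.* Iteration complexity under Gaussian noise, with $N_0=c^2D/\epsilon^2$ and $\Sigma=c\sigma/(\epsilon\sqrt B)$. The last column takes $c=T^{1/4}$, $B\asymp T^{1/2}$ and $D=1/c$. The first two rows assume standard smoothness. Section 5 gives all conditions.

| Outer steps | Proximal point | Iterations | Residual |
|---|---|---|---|
| Unnormalized | Tracked | $O(N_0(1+\Sigma)^2)$ | $O(T^{-3/16})$ |
| Normalized | Exact | $O(N_0(1+\Sigma)^2)$ | $O(T^{-3/16})$ |
| Normalized (S-PNGBiO) | Tracked | $\Theta(N_0(1+\Sigma)^6)$ | $\Theta(T^{-3/32})$ |

We make three contributions.

1. We prove the lower bound in the last row. It holds for all iterates simultaneously and allows nonmonotone schedules.
2. We prove a matching upper bound under generalized smoothness, with no logarithmic loss.
3. We derive the exact trade-off between batch size and sample complexity for the step sizes covered. In particular, the deterministic exponent $1/4$ is sharp when the initial potential is of order one.

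## 2. Related Work

### 2.1. Normalized gradient methods

Chen et al. (2023) analyze normalized descent under the smoothness condition used here. Hübler et al. (2024) give upper bounds and algorithm-specific lower bounds for minibatch normalized SGD. The observation that symmetric unimodal noise permits small batches appears, for sign descent, in Bernstein et al. (2018). These works concern a single level. Gong et al. (2024) combine normalization with momentum for bilevel problems with a strongly convex lower level. Our lower bound does not cover momentum.

### 2.2. Complexity of bilevel and minimax methods

Alcantara et al. (2026) obtain $\tilde O(\epsilon^{-3})$ deterministic complexity for a relaxed Moreau gap constraint under a constraint qualification. Arjevani et al. (2023) prove an $\Omega(\epsilon^{-4})$ bound for stochastic minimization. Gu et al. (2026) prove an $\Omega(\epsilon^{-6})$ bound for hypergradient stationarity with a strongly convex lower level. For unnormalized stochastic descent ascent, Yang et al. (2022) prove $O(\epsilon^{-4})$ with constant batches, and Ha (2026) gives algorithm-specific lower bounds. We know of no earlier bound that detects the interaction between normalization and tracking.

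We borrow three ideas. Fitting a hard function to a prescribed run follows Drori & Shamir (2020). The interpolation formula is that of Azagra et al. (2018). A smooth function can change its value along a rough curve of critical points, as Whitney (1935) showed.

## Notation

Norms are Euclidean, and $\nabla_1,\nabla_2$ are the gradients in $x$ and $y$. We write $\operatorname{dir}(v)=v/\|v\|$ and $\operatorname{dir}(0)=0$.

## 3. Preliminaries

For $\gamma>0$, let $\theta^*(x,y)$ minimize $g(x,\theta)+\|\theta-y\|^2/(2\gamma)$, and let $v_\gamma(x,y)$ be the minimum. The *Moreau gap* is $h=g-v_\gamma\ge0$. Under the assumptions below, $\theta^*$ is unique, and Danskin's theorem gives

$$\nabla h(x,y)=\nabla g(x,y)-\nabla g(x,\theta^*),\qquad \nabla_2g(x,\theta^*)=(y-\theta^*)/\gamma.\tag{2}$$

For a penalty $c\ge1$, put

$$\Psi=(f-\inf f)/c+h,\qquad R_c=\|\nabla f+c\nabla h\|=c\|\nabla\Psi\|.$$

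The quantity $R_c$ is the residual used by Liu et al. (2024) and Zhang et al. (2025).

## 4. Penalty Normalized Gradient Methods

Bars denote minibatch averages.

**Algorithm 1** (S-PNGBiO; Zhang et al., 2025). For $t=0,\dots,T-1$:

1. $\theta^{t+1}=\theta^t-\eta_t\big(\nabla_2\bar G(x^t,\theta^t)+(\theta^t-y^t)/\gamma\big)$.
2. $x^{t+1}=x^t-\alpha_t\operatorname{dir}\big(\nabla_1\bar F(x^t,y^t)/c_t+\nabla_1\bar G(x^t,y^t)-\nabla_1\bar G(x^t,\theta^{t+1})\big)$.
3. $y^{t+1}=y^t-\beta_t\operatorname{dir}\big(\nabla_2\bar F(x^{t+1},y^t)/c_t+\nabla_2\bar G(x^{t+1},y^t)+(\theta^{t+1}-y^t)/\gamma\big)$.

PNGBiO is the noiseless case. In the original method, lines 2 and 3 share a minibatch. In the *fresh-batch version* they use independent ones.

The following outline explains the exponent; the proofs are in Appendix A. Suppose that one block has a gradient of size $\delta$ and minibatch noise of size $s\gg\delta$. That block lowers $\Psi$ by only $\delta^2/s$ per unit of step length. The other block may be free of sampling noise. It then moves at full speed and can climb any slope smaller than the tracking error $\|\theta-\theta^*\|$.

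Net descent therefore requires a tracking error of order $\delta^2/s$. For $\alpha=\beta$, the tracking error is about $\beta/\eta+\sqrt\eta\,s$. This forces $\eta\lesssim\delta^4/s^4$ and $\beta\lesssim\delta^6/s^5$, and leaves a decrease of $\delta^8/s^6$ per iteration.

## 5. Complexity Analysis

Fix $L_0,\kappa,M>0$, $L_1\ge0$, $\rho\in[0,1]$ and $0<\gamma<1/(2\kappa)$. The dimensions are unrestricted.

**Assumption 5.1.** The functions $f,g$ are $C^1$, and $f$ is bounded below. For $\phi\in\{f,g\}$ and $i\in\{1,2\}$,

$$\|\nabla_i\phi(v)-\nabla_i\phi(v')\|\le\Big(L_0+L_1\max_{[v,v']}\|\nabla_i\phi\|^\rho\Big)\|v-v'\|.$$

**Assumption 5.2.** The function $g+\frac\kappa2\|\cdot\|^2$ is convex, and $\|\nabla_1g\|\le M$.

**Assumption 5.3.** The errors $\nabla F-\nabla f$ and $\nabla G-\nabla g$ are independent centered Gaussian fields. Each has mean squared norm at most $\sigma^2$ at every point.

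**Assumption 5.4.** The initial potential satisfies $\Psi(x^0,y^0)+\|\theta^0-\theta^*(x^0,y^0)\|^2\le D\le1$.

The first two assumptions are those of Zhang et al. (2025), with their trajectory-dependent bound on $\nabla_1g$ made uniform.

Fix $\chi\ge1$. A *schedule* is a deterministic sequence with $\alpha_t,\beta_t>0$, $0<\eta_t\le\gamma$ and batch sizes at most $B$. It is *admissible* if its step sizes are constant, or if $\alpha_t\le\chi\beta_t$ for all $t$. It may depend on $T$ and on all the parameters above. The theorems of Zhang et al. require $\eta_t<\gamma$, and all their experiments with these methods use $\alpha_t\le2\beta_t$.

### 5.1. Matching Bounds

Define

$$\mathcal N=\frac{c^2D}{\epsilon^2}\Big(1+\frac{c\sigma}{\epsilon\sqrt B}\Big)^6.$$

Below, $C_0$ is a sufficiently large constant depending only on $L_0,L_1,\kappa,M,\gamma,\chi$, and $0<\epsilon\le c\sqrt D/C_0$.

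**Theorem 5.5 (lower bound).** *Let $T\le\mathcal N/C_0$. For every admissible schedule, there are an instance and an initialization satisfying Assumptions 5.1–5.4 such that, with probability at least $0.99$,*

$$R_c(x^t,y^t)>\epsilon\qquad\text{for all }0\le t\le T.$$

*This holds for both versions of Algorithm 1 and every penalty sequence $(c_t)$. The instance has $f\equiv0$, an $L_0$-Lipschitz $\nabla g$, and a lower level that is coercive in $y$.*

**Theorem 5.6 (upper bound).** *Under Assumptions 5.1–5.4, run the fresh-batch version with $c_t=c$ and batch size $B$. There are constant step sizes $\alpha=\beta$ and $\eta\le\gamma$, depending only on the stated parameters, for which the following holds with probability at least $5/6$. Some $t\le C_0\mathcal N$ has $R_c(x^t,y^t)\le\epsilon$ and $h(x^t,y^t)\le C_0D$.*

**Proposition 5.7.** *In the setting of Theorem 5.6, let $L_1=0$. Either delete both normalizations, or replace line 1 by $\theta^{t+1}=\theta^*(x^t,y^t)$. Then suitable constant step sizes reach $R_c\le\epsilon$, with probability at least $5/6$, within $C_0\frac{c^2D}{\epsilon^2}\big(1+\frac{c\sigma}{\epsilon\sqrt B}\big)^2$ iterations.*

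In the corollaries, the *optimal residual* is the infimum of those $\epsilon$ for which some admissible schedule guarantees $\min_{t\le T}R_c\le\epsilon$, with probability $5/6$, on every instance. We use the fresh-batch version with $c_t=c$. Both corollaries follow by substitution in $\mathcal N$.

### 5.2. Deterministic Setting

**Corollary 5.8.** *Let $\sigma=0$ and $c=T^{1/4}$. The optimal residual is $\Theta(T^{-1/4})$ for $D=1$, and $\Theta(T^{-3/8})$ for $D=1/c$.*

### 5.3. Stochastic Setting

**Corollary 5.9.** *Fix $\sigma>0$.*

*(i) Let $c=T^{1/4}$ and $B\asymp T^{1/2}$. The optimal residual is $\Theta(T^{-1/16})$ for $D=1$, and $\Theta(T^{-3/32})$ for $D=1/c$.*

*(ii) Let $c=1/\epsilon$ and $D=\epsilon$. With batch size $B$, the number of samples needed to reach residual $\epsilon$ with an admissible schedule is $\Theta(B\epsilon^{-3}+B^{-2}\epsilon^{-15})$. Its minimum, $\Theta(\epsilon^{-7})$, is attained only when $B\asymp\epsilon^{-4}$.*

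*Remark 5.10.* Since $f\equiv0$, the hard run does not depend on the penalties. For $c_t\asymp(t+1)^{1/4}$, the lower bounds in (i) therefore hold for $R_{c_t}$ at every $t\in[T/2,T]$, including the iterate that S-PNGBiO returns. Theorem 5.8 of Zhang et al. differs in three ways. It also counts early iterates with small penalties, it lets the step sizes depend on exact gradients, and its constants depend on the trajectory. Our result excludes a uniform $T^{-1/6}$ rate at a penalty of order $T^{1/4}$ for admissible schedules. Our instance depends on $T$ and on the schedule.

## 6. Conclusion

Under Gaussian noise, normalizing the two outer blocks separately forces a single-loop method to track its proximal point far more accurately than the target gradient norm. For admissible schedules, this raises the exponent of the noise-to-accuracy ratio from 2 to 6. We have not treated adaptive step sizes, momentum, or nonconstant schedules with unbounded ratio $\alpha_t/\beta_t$.

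## A. Appendix

Multiplying $f,g$ by $\gamma$ and dividing $\eta_t$ by $\gamma$ gives the same iterates with proximal parameter one. This changes the other parameters by constant factors, so we take $\gamma=1$.

In A.1–A.4, $K$ is a large constant, $\mu=K^{-1/2}$ and $Z=K^2$. The letter $C$ denotes absolute constants, and $C_K$ denotes constants depending on $K$ and $\chi$. Put

$$\delta=2\epsilon/c,\qquad s=\sigma/(2\sqrt B).$$

### A.1. From Deterministic Runs to Gaussian Instances

We first design deterministic runs in which each noise vector lies along its own *noise coordinate*. To *lift* a vector, replace each noise coordinate by a block $\mathbb R^N$, and place its value along a unit vector of that block.

Call finite data $(v_i,a_i,g_i)$ *$\nu$-compatible* if

$$|a_j-a_i-\langle g_i,v_j-v_i\rangle|\le\nu\|v_j-v_i\|^2,\qquad\|g_j-g_i\|\le\nu\|v_j-v_i\|,$$

and $|g_{i,k}|\le\nu v_{i,k}$ in each noise coordinate $k$. Adding compatible data on the same points adds the constants.

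**Lemma A.1.** *Suppose that $\nu$-compatible data satisfy $|a_i|+\|g_i\|^2/\nu\le\Lambda$. For each $N$, there is a function $\Phi$ with $|\Phi|\le\Lambda$ and $8\nu$-Lipschitz gradient that interpolates the values and gradients of all lifts of the data.*

*Proof.* Lift datum $i$ along unit vectors $o_k$, and datum $j$ along $o_k'$. Their squared distance increases by $E=2\sum_k(1-\langle o_k,o_k'\rangle)v_{i,k}v_{j,k}$. The linearization error changes by at most $\nu E/2$, and the squared gradient difference by at most $\nu^2E$. So the set of all lifted data satisfies both displayed inequalities.

With indices ranging over this set, put $l_i(v)=a_i+\langle g_i,v-v_i\rangle$ and

$$\Phi_-=\max\{-\Lambda,\ \sup_i(l_i-4\nu\|\cdot-v_i\|^2)\},\qquad \Phi_+=\min\{\Lambda,\ \inf_i(l_i+4\nu\|\cdot-v_i\|^2)\}.$$

Compatibility gives $l_i(v)-l_j(v)\le4\nu(\|v-v_i\|^2+\|v-v_j\|^2)$. Together with the bound on the data, this yields $\Phi_-\le\Phi_+$.

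The function $\Phi_-+4\nu\|\cdot\|^2$ is convex. Hence the convex envelope $\Xi$ of $\Phi_++4\nu\|\cdot\|^2$ lies above it. Second differences of $\Phi_++4\nu\|\cdot\|^2$ with increment $w$ are at most $16\nu\|w\|^2$. The same holds for $\Xi$, as one sees by shifting every point of a convex combination by $\pm w$.

Thus $\Phi=\Xi-4\nu\|\cdot\|^2$ has an $8\nu$-Lipschitz gradient. It lies between $\Phi_-$ and $\Phi_+$, so it interpolates the data. ∎

Let $A_0,A_y,A_\theta$ be functions of $(x,v)$, where $x$ is a scalar. An *ideal run* satisfies

$$\begin{aligned}
\theta^{t+1}&=\theta^t-\eta_t\big(\nabla_2(A_0+A_\theta)(x^t,\theta^t)+\theta^t-y^t+n_t^\theta\big),\\
x^{t+1}&=x^t-\alpha_td_t\big/\sqrt{d_t^2+(n_t^x)^2},\\
y^{t+1}&=y^t+\beta_t\operatorname{dir}(p_t),
\end{aligned}\tag{3}$$

where

$$\begin{aligned}
d_t&=\nabla_1(A_0+A_y)(x^t,y^t)-\nabla_1(A_0+A_\theta)(x^t,\theta^{t+1})<0,\\
p_t&=y^t-\theta^{t+1}-\nabla_2(A_0+A_y)(x^{t+1},y^t)+n_t^y\ne0.
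\end{aligned}$$

Here $0\le n_t^x\le s$. Each of $n_t^\theta,n_t^y$ has length at most $s$ and lies along a noise coordinate that has been zero until then.

**Lemma A.2.** *Suppose that, for every $N$, all lifts of a fixed ideal run satisfy (3) for some functions $A_0,A_y,A_\theta$ with $C\mu$-Lipschitz gradients. Suppose also that $|A_y|$, $|A_\theta|$, $\|\nabla A_0\|^2$ and $\|\theta^0-y^0\|^2$ are at most $\Lambda$. Then there are instances with $f\equiv0$, satisfying Assumption 5.3, with the following properties.*

1. *The gradient $\nabla g$ is $C\mu$-Lipschitz, $\|\nabla_1g\|\le C\sqrt\Lambda$, and $g$ is coercive in $y$. The initial potential is at most $C\Lambda/\mu$.*
2. *As $N\to\infty$, the norm of $\nabla h$ at iterate $t\le T$ of Algorithm 1 differs by $o(1)$ in probability from*

   $$\|\nabla(A_0+A_y)(x^t,y^t)-\nabla(A_0+A_\theta)(x^t,\hat\theta^t)\|,\tag{4}$$

   *evaluated on a lift of the run. Here $\hat\theta^t$ is the proximal point of $(A_0+A_\theta)(x^t,\cdot)$ at $y^t$.*

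*Proof.* Add a block $x'\in\mathbb R^N$ to the upper variable and a scalar $w$ to the lower variable. Let $a=\sqrt{\Lambda/\mu}$. Fix a smooth cutoff $\varpi$ that equals 1 near $0$ and 0 near $-1$. For a large ball $\mathcal B$, define

$$g=aw+A_0+\varpi(w/a)A_y+(1-\varpi(w/a))A_\theta+\mu\operatorname{dist}^2((w,v),\mathcal B).$$

A function bounded by $\Lambda$ with $C\mu$-Lipschitz gradient has gradient norm at most $C\sqrt{\mu\Lambda}$. The product rule now gives the stated bounds on $\nabla g$, and also $\|\nabla_2g\|\le Ca$ on $\mathcal B$. Take $\mathcal B$ large enough to contain the run and its proximal points in its interior.

Start $y$ at $w=0$ and $\theta$ at $w=-a$. The $w$-components of both updates vanish. Hence $y$ always sees $A_0+A_y$, and $\theta$ always sees $A_0+A_\theta$. The optimality condition shows that the proximal point of $(0,y^t)$ is $(-a,\hat\theta^t)$, so (2) gives (4). Strong convexity of the proximal problem bounds the initial potential by $Ca^2$.

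We next construct the noise. For each scalar coordinate $\varsigma$ of $x'$ or of a noise block, add to $G$ the term

$$J_\varsigma(x,w)\,\big(\zeta_\varsigma\sin\Omega\varsigma-\zeta'_\varsigma\cos\Omega\varsigma\big)/\Omega,$$

with independent standard Gaussians $\zeta_\varsigma,\zeta_\varsigma'$. Its derivative in $\varsigma$ has law $N(0,J_\varsigma^2)$ everywhere.

The numbers $x^t$ are distinct. So we can choose smooth, compactly supported $J_\varsigma$, constant near every $(x^t,0)$ and $(x^t,-a)$, that make the minibatch noise isotropic in the required blocks. At $(x^t,-a)$, its root mean squared norms are $n_t^x$ in $x'$ and $\|n_t^\theta\|$ in the block of $n_t^\theta$. At $(x^{t+1},0)$, its root mean squared norm is $\|n_t^y\|$ in the block of $n_t^y$. This can be done with $\sum J_\varsigma^2\le2Bs^2=\sigma^2/2$. For large $\Omega$, the derivatives of the $J_\varsigma$ contribute at most $\sigma^2/2$ more. The noise in line 2 and the noise in line 3 use different Gaussians, so sharing a minibatch has no effect.

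As $N\to\infty$, each noise norm converges in probability to its prescribed value. Lift the run along the realized noise directions. The Lipschitz constants do not depend on $N$, and the finitely many ideal directions are nonzero. Induction on $t$ shows that the actual and lifted iterates differ by $o(1)$ in probability, apart from $x'$, on which $g$ does not depend. Finally, $\nabla h$ is Lipschitz uniformly in $N$. ∎

### A.2. The Climbing Lemma

The next lemma shows that the motion of $y$ can repay prescribed losses $\omega_t$ under any schedule. It uses orthonormal vectors $\mathbf u,\mathbf z_0,\mathbf z_1,\dots$, of which the $\mathbf z_t$ are noise coordinates. Write $v_u$ and $v_z$ for the two parts of $v$, and $|v|$ for its coordinatewise absolute value.

**Lemma A.3.** *Let $S\ge0$, $\beta_t>0$, $\eta_t\in(0,1]$ and $0\le\omega_t\le\beta_t/(2Z)$. There are numbers $\nu_t\in[0,S]$ and $H_t$, vectors $\pi_t$, and a nondecreasing $8$-Lipschitz function $\psi$, for which the run from $y^0=\theta^0=0$ given by*

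$$\theta^{t+1}=(1-\eta_t)\theta^t+\eta_t(y^t-\nu_t\mathbf z_t),\qquad p_t=y^t-\theta^{t+1}+\mathbf u-\pi_t,\qquad y^{t+1}=y^t+\beta_t\operatorname{dir}(p_t)$$

*has $p_t\ne0$ and the following properties for $t\le T$.*

*(i) The data $(y^t,H_t,\pi_t)$ are $C\mu$-compatible, and $\|\pi_t\|\le K$.*

*(ii) The data $(|\theta^t|,\psi(\theta_u^t),0)$ are $C\mu$-compatible.*

*(iii) $\big|H_t+\psi(y_u^t)-y_u^t-\sum_{i<t}\omega_i\big|\le CK^{3/2}\big(1+T\min\{1,Z^2/S^2\}\big)$.*

*Proof.* Append one step with $\beta_T=K$, $\eta_T=1$ and $\omega_T=0$. Call step $t$ *loud* if $\eta_tS^2\ge Z^2$, and *quiet* otherwise. Set $\nu_t=Z/\sqrt{\eta_t}$ on loud steps, unless they are muted below. Set $\nu_t=0$ on all other steps. Put

$$\Delta_t=y^{t+1}-y^t,\qquad q_t=y^t-\theta^{t+1}+\mathbf u,\qquad P(i,j)=\prod_{i<k\le j}(1-\eta_k).$$

With $q_{-1}=\mathbf u$ and $\Delta_{-1}=0$, we have

$$q_t=(1-\eta_t)(q_{t-1}+\Delta_{t-1})+\eta_t(\mathbf u+\nu_t\mathbf z_t).\tag{5}$$

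**Step 1: an invariant cone.** We will keep $p_t$ in the convex cone $\mathcal K=\{v\ge0:\|v_z\|\le Zv_u\}$. Then (5) keeps $q_t\in\mathcal K$ and $(q_t)_u\ge1$. Indeed, $\mathbf z_t$ is a new coordinate, and for $b\ge1$,

$$(1-\eta)^2b^2+\eta\le((1-\eta)b+\eta)^2.$$

It follows that $y^t$ is coordinatewise nondecreasing, that $\theta_u^t\le\theta_u^{t+1}\le y_u^t$, and that $(\Delta_t)_u\ge\omega_t$. Define the *cost* of step $t$ as $(\Delta_t)_u+\omega_t$. It is at most $2(\Delta_t)_u$.

**Step 2: segments.** Let $t^+$ be the first index with $\sum_{i=t}^{t^+}\beta_i\ge K$. Call $t$ *ready* if

$$P(t,t^+)(\|q_t\|+K)\ge K/2.$$

A time with $\beta_t\ge K$ is always ready.

We build the run in consecutive segments. In each segment, use $\pi_t=0$ until either $y_u$ has advanced by at least $K^{3/2}$, or a ready time $t$ occurs. In the first case, the segment ends and is called *plain*. In the second case, it ends with a *ramp* on the steps $t,\dots,t^+$.

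**Step 3: a ramp repays its segment.** Let $\ell=\sum_{i=t}^{t^+}\beta_i$, and take a height $H\in[0,2(K^{3/2}+\ell)]$. Mute the steps $t<i\le t^+$. Use $\pi_i=\nabla\phi(y^i)$, where

$$\phi(y)=H\big[1-(1-2\|y-y^t\|^2/\ell^2)_+^2\big].$$

The gradient of $\phi$ is $64\mu$-Lipschitz, and $\pi_i=k_i(y^i-y^t)$ with $0\le k_i\le32\mu$. By (5),

$$p_i=P(t,i)q_t+\sum_{t\le j<i}(P(j,i)-k_i)\Delta_j+(1-P(t,i))\mathbf u.\tag{6}$$

We claim that $p_i$ is a combination of $\mathbf n=\operatorname{dir}(q_t)$ and $\mathbf u$, with a positive first coefficient and a nonnegative second coefficient. We argue by induction, tracking the coefficients through (6).

If $P(t,i)\ge1/4$, the claim is immediate. Otherwise, readiness gives $P(t,t^+)\|q_t\|\ge K/4$. Write $y^j-y^t=a_j\mathbf n+b_j\mathbf u$. Since $a_j<K$, the $\mathbf n$-coefficient of each $p_j$ with $t\le j\le i$ is at least $K/4-32\mu K\ge K/8$. Hence $\sum_{t\le j<i}\beta_j/\|p_j\|\le8$. The $\mathbf u$-coefficient of $p_j$ is at most $1+b_j$, so $1+b_i\le e^8$. The $\mathbf u$-coefficient of $p_i$ is therefore at least $3/4-32\mu e^8>0$. This proves the claim.

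The ramp steps thus lie in $\mathcal K$, within a planar cone of angle at most $\pi/2$. Their sum has length at least $\ell/\sqrt2$. Consequently, $\phi$ rises from $0$ to $H$ and has zero gradient at both ends of the ramp.

The cost of the segment is a continuous function of $H$, with values in $[0,2(K^{3/2}+\ell)]$. By the intermediate value theorem, we can choose $H$ equal to that cost.

Let $H_i$ be the sum of the heights of all completed ramps, plus $\phi(y^i)$ during a ramp. Monotonicity of $y$ implies that $\|y^j-y^i\|^2$ is at least the sum of the squared displacements over any partition of $[i,j]$. Partition at the ramp endpoints, where the gradients vanish, and apply the smoothness of each $\phi$. This gives both compatibility inequalities. Also $0\le\pi_i\le32\mu y^i$ and $\|\pi_i\|\le32\mu K$. This proves (i).

**Step 4: plain segments.** Consider a plain segment with steps $t_0\le t<t_1$. Put $u_0=y_u^{t_0}$, $u_1=y_u^{t_1}$ and $U=u_1-u_0\in[K^{3/2},K^{3/2}+K]$. No step of the segment is ready or muted. This has two consequences:

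$$t_0\le i\le j<t_1,\quad P(i,j)\ge\tfrac12\quad\Longrightarrow\quad\sum_{k=i}^j\beta_k<K,\tag{7}$$

$$t_0<t\le t_1,\quad y_u^t\ge u_0+K\quad\Longrightarrow\quad y_u^t-\theta_u^t\le3K.\tag{8}$$

If (7) failed, then $i$ would be ready. For (8), take the last $i$ with $\sum_{k=i}^{t-1}\beta_k\ge K$. Then $i\ge t_0$, this sum is below $2K$, and $P(i,t-1)\|q_i\|<K/2$. Iterating (5) from $i$ gives (8).

Call the segment *long* if the $\eta_t$ of its quiet steps sum to more than $1/4$. Otherwise call it *rough*. A long segment has at least $\max\{1,S^2/(4Z^2)\}$ steps.

In a rough segment, (8) shows that the intervals $[\theta_u^t,\theta_u^{t+1}]$ cover $I=[u_0+U/4,\,u_1-U/4]$. Each of them that meets $I$ has length at most $3K\eta_t$. Quiet steps therefore cover at most $K$ of $I$, and loud steps cover a set $J\subset I$ of length at least $U/4$.

On $J$, let $\psi'$ equal the cost of the segment divided by the length of $J$. This is at most 8. Set $\psi'=0$ outside these sets, and $\psi(0)=0$.

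**Step 5: noise hides the increase of $\psi$.** Let $i<j$ satisfy $\psi(\theta_u^j)>\psi(\theta_u^i)$, and put $b=\theta_u^j-\theta_u^i$. If $b\ge K$, the increase is at most $8b^2/K$, as (ii) requires.

Suppose that $b<K$. Then $[\theta_u^i,\theta_u^j]$ meets the interval $I$ of a rough segment. For large $K$, this gives $t_0<i<j<t_1$ and $y_u^i\ge u_0+K$. Let $m$ be the sum of $\eta_k$ over loud $k\in[i,j)$. By (8),

$$\psi(\theta_u^j)-\psi(\theta_u^i)\le32K\min\{m,1/4\}.\tag{9}$$

We use the following observation twice. If a set of steps in a rough segment has $\prod(1-\eta_k)<1/2$, then its loud steps have $\sum\eta_k\ge1/4$.

First fix $l\in[i,j)$. By (7), the set $\{k\in[t_0,l]:P(k,l)\ge1/2\}$ does not contain $t_0$, so the observation applies to it. For each loud $k$ in this set, (5) gives $(q_l)_{z_k}\ge Z\sqrt{\eta_k}/2$. Hence $\|q_l\|\ge Z/4$.

Next let $W=\{k\in[i,j):P(k,j-1)\ge1/2\}$. Either $W=[i,j)$ or the observation applies. So the loud steps of $W$ have $\sum\eta_k\ge\min\{m,1/4\}$. By (7), the ratios $r_l=\beta_l/\|q_l\|$ sum to at most $4K/Z$ over $W$.

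Fix a loud $k\in W$. Equation (5) gives $(q_l)_{z_k}\le\eta_k\nu_k+y^l_{z_k}$. Therefore, for $l<j$,

$$0\le y_{z_k}^l\le\eta_k\nu_k(e^{4K/Z}-1)\le\eta_k\nu_k/4.$$

The $\theta$-recursion now gives $\theta^j_{z_k}\le-P(k,j-1)\eta_k\nu_k+\eta_k\nu_k/4\le-Z\sqrt{\eta_k}/4$. On the other hand, $\theta^i_{z_k}=0$. Summing over $k$,

$$\big\||\theta^j|-|\theta^i|\big\|^2\ge\frac{Z^2}{16}\min\{m,1/4\}.$$

Together with (9), this proves (ii).

**Step 6: accounting.** Segments that end in a ramp are repaid exactly by $H_t$. Rough segments are repaid exactly by $\psi$. At a segment boundary, the left side of (iii) is therefore the total cost of the preceding long segments. Each costs at most $4K^{3/2}$, and there are at most $T\min\{1,4Z^2/S^2\}$ of them.

Before the endpoint of any segment, $y_u$ has advanced by at most $K^{3/2}+K$ within it, and $\phi(y^t)\le16\mu K^2$. So the additional deviation is at most $CK^{3/2}$. This proves (iii). ∎

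### A.3. Proof of Theorem 5.5 When $\alpha_t\le\chi\beta_t$

It suffices to apply Lemma A.2 to a run for which (4) is always at least $\delta$, with

$$\Lambda=C_K\delta^2\big(1+T(1+s/\delta)^{-6}\big).\tag{10}$$

To see this, first choose $K$ so that $C\mu\le\min\{L_0,\kappa\}$. The hypotheses of the theorem give $\Lambda\le C_KD/C_0$. For large $C_0$, Assumptions 5.1–5.4 therefore hold. For large $N$, all iterates have $\|\nabla h\|>\delta/2=\epsilon/c$ with probability at least $0.99$.

We make $x$ descend a slope $\delta$ under full noise, and let $y$ repay the loss. Put

$$\vartheta=\frac{\delta}{\sqrt{\delta^2+s^2}},\qquad\lambda=2Z\chi\delta\vartheta,\qquad x^t=\vartheta\sum_{i<t}\alpha_i,\qquad\omega_t=\frac{\delta\min\{\vartheta\alpha_t,K\delta\}}{\lambda^2}.$$

Then $\omega_t\le(\beta_t/\lambda)/(2Z)$. Apply Lemma A.3 with steps $\beta_t/\lambda$ and $S=s/\lambda$.

Let $X_t=-\lambda^2\sum_{i<t}\omega_i$. The data $(x^t,X_t,-\delta)$ are $(1/K)$-compatible, because $\delta(b-K\delta)_+\le b^2/K$ for $b\ge0$.

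Let $A_0(u)$ be the average of $-\lambda^2\psi(\cdot/\lambda)$ over $[u-K\lambda,u+K\lambda]$. It differs from $-\lambda^2\psi(u/\lambda)$ by at most $8K\lambda^2$. Its derivative is bounded by $8\lambda$ and is $(4/K)$-Lipschitz.

Prescribe the following data, for $t'\in\{t,t+1\}$ and indices at most $T$.

| Function | Point | Value | Gradient |
|---|---|---|---|
| $A_0+A_y$ | $(x^{t'},\lambda y^t)$ | $X_{t'}+\lambda^2(H_t-y_u^t)$ | $(-\delta,\ \lambda(\pi_t-\mathbf u))$ |
| $A_0+A_\theta$, independent of $x$ | $\lambda\lvert\theta^t\rvert$ | $-\lambda^2\psi(\theta_u^t)$ | $0$ |

After subtracting $A_0$, both sets of data are $C\mu$-compatible, by (i) and (ii). Their gradients have norm at most $C_K\delta$. By (iii), their values are bounded in absolute value by

$$C_K\big(\delta^2+T\lambda^2\min\{1,\lambda^2/s^2\}\big).$$

This has the form (10). Lemma A.1 supplies $A_y$ and $A_\theta$.

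The sequence $(x^t,\lambda y^t,\lambda\theta^t)$ is an ideal run with $n_t^x=s$, $n_t^\theta=\lambda\nu_t\mathbf z_t$ and $n_t^y=0$. The $x$-component of the vector in (4) is exactly $-\delta$. ∎

### A.4. Proof of Theorem 5.5 for Constant Step Sizes

By A.3, we may assume $\alpha>\beta$. We again construct a run satisfying (10) for which (4) is at least $\delta$. Now $n_t^x=0$, so $x^t=\alpha t$.

Functions and noises not mentioned are zero, and $\tau>0$ is arbitrarily small. In each case, $A_y$ comes from Lemma A.1, applied to data at $(x^{t'},y^t)$ with $t'\in\{t,t+1\}$. It depends only on the coordinates named.

**Case 1: $\alpha\ge K\delta$ or $s\le K^4\delta$.** Take $A_0=-\delta u$ and $y^0=\theta^0=0$, so that $y$ moves along $u$. Give $A_y(x)$ slope $-\delta$ at each $x^t$. Its value there is $0$ if $\alpha\ge K\delta$, and $-\delta x^t$ otherwise. These data are $(1/K)$-compatible and satisfy (10). The $x$-component in (4) is $-\delta$.

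From now on, $\alpha<K\delta$ and $s>K^4\delta$.

**Case 2: $\beta>\eta s/2$.** Here $\eta<1/2$. Give $A_y$ the data of $-\tau x$, and put

$$A_\theta=K\delta^2\,b\Big(\frac{u-\beta x/\alpha}{K\delta}\Big),$$

where $b$ is smooth, is supported in $[-1,1]$, and has $b'(0)=2$. Start at $y^0=0$ and $\theta^0=-4K\delta$.

The lag $l_t=y^t-\theta^{t+1}$ starts above $2K\delta$ and obeys $l_t=(1-\eta)(l_{t-1}+\beta)$. The fixed point of this recursion exceeds $s/4$. By induction, $l_t\ge2K\delta$, $y^t=\beta t$, and $\theta$ never meets the support of $A_\theta$.

At $(x^t,y^t)$ we have $\partial_uA_\theta=2\delta$. At the proximal point, this derivative therefore has magnitude at least $2\delta/(1+C\mu)\ge\delta$, as required.

**Case 3: $r:=\beta/s\le\eta/2$.** Put $\lambda=\delta^2/s$ and $\eta'=1-(1-\eta)(1+r)\in[\eta/2,\eta]$. Choose the length of $n_t^y$ so that $\|p_t\|=s$. Then $y^{t+1}=y^t+rp_t$.

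This choice is possible in all the subcases below. They have $\|n_t^\theta\|\le Z\lambda/\sqrt\eta$, and $p_t$ has norm $O(\delta)$ outside the noise coordinates. Within those coordinates, the squared norm $Y_t$ of $p_t-n_t^y$ satisfies

$$Y_t\le(1-\eta')Y_{t-1}+r^2s^2+\eta Z^2\lambda^2.$$

Thus $Y_t\le s^2/2+2Z^2\lambda^2$, and $\|p_t-n_t^y\|<s$.

We use $\partial_uA_y=-\delta$, with $A_0,A_\theta$ independent of $u$. The $u$-component in (4) is then $-\delta$. Choose the initial lag, of size $O(\delta)$, so that $(p_t)_u$ has its steady value $\eta\delta/\eta'$. In each step, the term $-\delta u$ falls by

$$\omega=r\eta\delta^2/\eta'\le\min\{2\alpha\lambda,\delta^2\}.$$

Use the first of the following subcases that applies.

*(a) $\alpha\ge K\lambda$.* Give $A_y(x,u)$ the values $\omega(t'-t)$ and the gradient $(-\tau,-\delta)$. These data are $(C/K)$-compatible, since $\omega\le2\alpha^2/K$. We have $d_t=-\tau$.

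In (b) and (c), give $A_y$ the data of the affine function $\omega x/\alpha-\delta u$. Its values are again $\omega(t'-t)$. It remains to make $d_t$ negative.

*(b) $\alpha\ge K^2\eta\lambda$.* Here $\eta<1/K$. Add a coordinate $m\in\mathbb C\simeq\mathbb R^2$, and set

$$\varphi(x)=\varrho\,e^{\mathrm i\eta'x/\alpha},\qquad\varrho^2=16\omega/\eta'\le32\delta^2.$$

Let $A_0$ be $\langle\varphi(x),m\rangle$, cut off smoothly at $|m|\asymp K\varrho$. Since $(\varrho\eta'/\alpha)^2\le32/K^2$, its gradient is $(C/K)$-Lipschitz and has norm $O(\delta)$.

The lag $l_t=y_m^t-\theta_m^{t+1}$ obeys $l_t=(1-\eta')l_{t-1}+\eta'\varphi(x^t)$. Initialize on the rotating solution

$$l_t=W\varphi(x^t),\qquad y_m^t=\frac{r(W-e^{\mathrm i\eta'})}{e^{\mathrm i\eta'}-1}\,\varphi(x^t),\qquad W=\frac{\eta'}{1-(1-\eta')e^{-\mathrm i\eta'}}.$$

This solution has amplitude $O(\varrho)$, so the cutoff is inactive. For small $\eta'$, we have $\operatorname{Im}W\le-1/8$. Hence

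$$d_t=\omega/\alpha+(\eta'\varrho^2/\alpha)\operatorname{Im}W\le-\omega/\alpha.$$

*(c) $\eta s^2\ge Z^2\lambda^2$.* Take $n_t^\theta=(Z\lambda/\sqrt\eta)\mathbf z_t$. At $(x^{t'},|\theta_z^t|)$ with $t'\in\{t-1,t\}$, give $A_\theta(x,z)$ the value $2\omega(t'-t)$ and the gradient $(2\omega/\alpha,0)$. Then $d_t=-\omega/\alpha$.

We check compatibility. Each noise coordinate of $\theta$ first jumps by $Z\lambda\sqrt\eta$. Afterwards it moves by at most $2\eta Z\lambda\sqrt\eta$ per step, so it keeps half of its size for at least $1/(4\eta)$ iterates. Data whose indices $t$ differ by $k\ge1$ are therefore at squared distance at least

$$\alpha^2(k-1)^2+Z^2\lambda^2\min\{1,\eta k\}/16.$$

Their linearization error is $2\omega k\le4\lambda\alpha k$. This is at most $C/K$ times the squared distance. For $\eta k\le1$, use $\alpha<K^2\eta\lambda$. For $\eta k>1$, use $\alpha<K\lambda$ and the AM–GM inequality. Data with equal $t$ have zero error. Lemma A.1 now supplies $A_\theta$.

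*(d) Otherwise.* We have $\omega\le2K^2\eta\lambda^2\le C_K\delta^8/s^6$. Give $A_y$ the data of $-\tau x-\delta u$. Their range satisfies (10).

This completes the proof of Theorem 5.5. ∎

### A.5. Upper Bounds

From here on, $C$ may depend on $L_0,L_1,\kappa,M$. Put $\delta=\epsilon/c$, $s=\sigma/\sqrt B$ and $\Gamma(b)=b^2/(b+s)$, with $\Gamma(0)=0$. The function $\Gamma$ is increasing and 1-Lipschitz.

**Lemma A.4.** *If $n$ is centered Gaussian with $\mathbb E\|n\|^2\le Cs^2$, then*

$$\mathbb E\langle v,\operatorname{dir}(d+n)\rangle\ge\Gamma(\|v\|)/C-2\|d-v\|.$$

*Proof.* Convexity of the norm gives $\langle d,\operatorname{dir}(d+n)\rangle\ge\|d+n\|-\|n\|$. For a scalar $X\sim N(0,\tau^2)$,

$$\mathbb E|a+X|-\mathbb E|X|=\int_0^{|a|}\mathbb P(|X|\le b)\,db\ge\frac{a^2}{C(|a|+\tau)}.$$

Let $o$ be an independent standard Gaussian vector, so that $\|w\|=\sqrt{\pi/2}\,\mathbb E|\langle o,w\rangle|$ for each $w$. Apply the scalar bound conditionally on $o$, with $a=\langle o,d\rangle$ and $X=\langle o,n\rangle$. Here $\mathbb E\tau\le Cs$. By Cauchy–Schwarz,

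$$\mathbb E\|d+n\|-\mathbb E\|n\|\ge\frac{(\mathbb E|a|)^2}{C(\mathbb E|a|+\mathbb E\tau)}\ge\Gamma(\|d\|)/C.$$

Replacing $d$ by $v$ in the inner product and in $\Gamma$ costs at most $2\|d-v\|$. ∎

**Lemma A.5.** *Suppose that $\Psi(v)\le12D$ at $v=(x,y)$. Then $\|\theta^*(v)-y\|\le C$. On any ball of fixed radius around $v$, the maps $\nabla g$, $\theta^*$ and $\nabla\Psi$ are $C$-Lipschitz. The map $\nabla_1g$ is globally $C$-Lipschitz.*

*Proof.* Use $b^\rho\le1+b$ in Assumption 5.1. On a segment of length at most $1/(2L_1+2)$, the quantity $1+\|\nabla_i\phi\|$ changes by at most a constant factor. By chaining, the same holds on a ball of fixed radius.

A sufficiently short step of fixed length against $\nabla_i\phi(v)$ thus lowers $\phi$ by at least $\|\nabla_i\phi(v)\|/C-C$. For $\phi=f$, this gives $\|\nabla f(v)\|\le C(1+f(v)-\inf f)\le Cc$. For $\phi=g$ and $i=2$, use the endpoint of the step as a candidate for $\theta$. This gives $\|\nabla_2g(v)\|\le C(1+h(v))\le C$.

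Assumption 5.1 and $\|\nabla_1g\|\le M$ now give the Lipschitz bounds for $\nabla f/c$, $\nabla g$ and $\nabla_1g$. The proximal problem is $\frac12$-strongly convex. Hence $\|\theta^*-y\|\le2\|\nabla_2g\|$, and $\theta^*$ is Lipschitz on the ball. Equation (2) gives the bound for $\nabla\Psi$. ∎

*Proof of Theorem 5.6.* Take $\alpha=\beta\le1$, and define

$$e_t=\|\theta^t-\theta^*(x^t,y^t)\|,\qquad\hat e_t=\|\theta^{t+1}-\theta^*(x^t,y^t)\|,\qquad V_t=\Psi_t+e_t^2,$$

where $\Psi_t=\Psi(x^t,y^t)$. Condition on the past, and suppose that $V_t\le12D$. For small $\eta$, strong convexity and Lemma A.5 give

$$\mathbb E\hat e_t^2\le(1-\eta/2)e_t^2+\eta^2s^2,\qquad e_{t+1}^2\le\hat e_t^2+C\alpha(\hat e_t+\alpha).$$

Given everything computed before it, each outer direction is Gaussian. Its mean is within $C(\hat e_t+\alpha)$ of the corresponding block of $\nabla\Psi_t$. The descent lemma and Lemma A.4 yield

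$$\mathbb E\Psi_{t+1}\le\Psi_t-\alpha\Gamma(\|\nabla\Psi_t\|)/C+C\alpha(\mathbb E\hat e_t+\alpha).$$

Add these bounds and use $C\alpha\hat e_t\le\eta\hat e_t^2/2+C^2\alpha^2/(2\eta)$. We obtain

$$\mathbb EV_{t+1}\le V_t-\alpha\Gamma(\|\nabla\Psi_t\|)/C+C\alpha^2/\eta+2\eta^2s^2.$$

Let $\lambda=\Gamma(\delta)$, $\alpha=a_1\eta\lambda$ and $\eta=a_2\min\{1,\lambda^2/s^2\}$. Choose first $a_1$ and then $a_2$ small. Whenever $\|\nabla\Psi_t\|>\delta$, the expected decrease of $V_t$ is at least $\eta\lambda^2/C$.

Stop at the first time that $\|\nabla\Psi_t\|\le\delta$ or $V_t>12D$. The stopped process is a nonnegative supermartingale. So the second event has probability at most $1/12$, and the stopping time has expectation at most

$$\frac{CD}{\eta\lambda^2}\le\frac{CD}{\delta^2}\Big(1+\frac s\delta\Big)^6=C\mathcal N.$$

Markov's inequality and $h\le V_t$ complete the proof. ∎

*Proof of Proposition 5.7.* With exact proximal points, $\hat e_t=0$. The bound on $\mathbb E\Psi_{t+1}$ above, with $\alpha=\beta=\Gamma(\delta)/C$, gives an expected decrease of $\Gamma(\delta)^2/C$ until $\|\nabla\Psi_t\|\le\delta$.

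Without normalization, we use the potential argument of Yang et al. (2022). Let

$$\mathcal E(x,y,\theta)=g(x,\theta)+\|\theta-y\|^2/2-v_\gamma(x,y).$$

Since $L_1=0$, the function $\Psi+\mathcal E$ has a $C$-Lipschitz gradient. At iterate $t$, we have $0\le\mathcal E\le Ce_t^2$, $\|\nabla_{x,y}\mathcal E\|\le Ce_t$ and $e_t/2\le\|\nabla_\theta\mathcal E\|\le Ce_t$.

The conditional mean of the outer direction is within $C(e_t+\eta s+\alpha\|\nabla\Psi_t\|)$ of $\nabla\Psi_t$. Its second moment is at most $C(\|\nabla\Psi_t\|^2+e_t^2+s^2)$. Take $\alpha=\beta=a_1\eta$ with $a_1$ and $\eta$ small. The descent lemma bounds the expected change of $\Psi+\mathcal E$ by

$$-\alpha\|\nabla\Psi_t\|^2/2+C\eta^2s^2.$$

With $\eta=a_2\min\{1,\delta^2/s^2\}$, the expected decrease is again at least $\Gamma(\delta)^2/C$ until $\|\nabla\Psi_t\|\le\delta$.

In both cases, the expected hitting time is at most $CD/\Gamma(\delta)^2=CD\delta^{-2}(1+s/\delta)^2$. Markov's inequality gives the claim. ∎
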